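# The Homotopy Types of Admissible Sets: Sharp Dimension Bounds under Cone Dominance

Claude

*Autonomous unpublished manuscript*

## Abstract

Bitran and Magnanti proved that the admissible points of a closed convex set in $R^n$ form a connected set when the preference cone is convex and strictly supported and a recession condition holds. The cone need not be closed. Under the same hypotheses, we determine how far this conclusion can be strengthened. We show that

(i) for $k\ge1$, every connected finite complex of dimension at most $k$ is homotopy equivalent to an admissible set in $R^n$ if and only if $n\ge\max\{4,2k+1\}$, and

(ii) for $n\ge4$, among admissible sets with the homotopy type of a finite complex, the only restrictions on integral homology in positive degrees are that it is free in degree $n-3$ and vanishes above that degree.

Such admissible sets are contractible in $R^3$, have exactly the homotopy types of connected finite graphs in $R^4$, and have arbitrary finitely presented fundamental groups in $R^5$. All the examples can be built from compact semialgebraic sets of alternatives and semialgebraic cones whose closure is pointed and depends only on $n$.

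## 1. INTRODUCTION

A decision maker who explores the undominated alternatives by small adjustments depends on the shape of the set that they form. If it is contractible, a whole family of undominated plans can be moved continuously to a single plan without passing through a dominated one. Peleg [3] showed that the Pareto-optimal set of a closed convex set has this property.

Strict preference, however, is often described by a cone that is not closed. For such cones, Bitran and Magnanti [1, Theorem 3.4] obtained connectedness. They also suggested that admissible sets might be unions of simplices of some special kind. Does their theorem conceal a stronger conclusion? If admissible sets can have holes, which holes can they have, and how many coordinates are needed to produce them?

This paper gives sharp answers in terms of dimension. Section 2 fixes the hypotheses. Section 3 constructs admissible sets of prescribed homotopy type, and realizes every connected finite $k$-dimensional complex in $R^{2k+1}$ when $k\ge2$. Section 4 shows that a finite complex which is homotopy equivalent to an admissible set in $R^n$, $n\ge3$, is a homotopy retract of a complex of dimension at most $n-3$. This is two less than the dimension of the boundary on which the admissible points lie. That section concludes with the exact results stated in the abstract. Section 5 explains why homotopy equivalence cannot be replaced by homeomorphism.

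The subject goes back to Arrow, Barankin and Blackwell [2]. Naccache [4] also studied connectedness. Luc [5], [6] extended Peleg's theorem to other cones under additional hypotheses. Makarov and Rachkovski [7] proved arcwise connectedness for compact convex sets and closed, strictly supported cones. Recently, Hieu [8] proved connectedness of weak Pareto solution sets for convex polynomial problems without boundedness. These results give conditions under which the topology is simple. We have not found the bounds proved here in that literature.

We borrow three ideas. Example 3.5 of [1] shows how one boundary ray of a cone can select part of the boundary of a planar set, and our construction does this in a whole family of faces. The general position argument of Section 3.3 builds on Stallings' theorem on embedding up to homotopy (see Dranishnikov and Repovš [9]). The obstruction in Appendix A adapts the one that Bestvina, Kapovich and Kleiner [10] found for products of free groups.

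## 2. PRELIMINARIES

Let $P\ne\{0\}$ be a convex cone in $R^n$ containing the origin. A point $x$ of a set $X$ is *admissible* if $X\cap(x+P)=\{x\}$. We write $A(X)$ for the set of these points. A vector $c$ is a *strict support* of $P$ if $c\cdot p>0$ for every nonzero $p\in P$. The maximizers of strict supports over $X$ are admissible, and are called *strictly admissible*.

**Definition 2.1.** The pair $(X,P)$ is *standard* if $X$ is nonempty, closed and convex, and some strict support $c$ of $P$ satisfies $c\cdot r<0$ for every nonzero $r$ in the recession cone of $X$. A finite complex *occurs in $R^n$* if it is homotopy equivalent to $A(X)$ for some standard pair in $R^n$.

The recession condition is automatic when $X$ is compact. Theorem 3.4 of [1] states that $A(X)$ is connected for every standard pair. A complex that occurs in $R^n$ also occurs in $R^{n+1}$. If $X$ and $P$ are semialgebraic, then so is $A(X)$, and it therefore has the homotopy type of a finite complex.

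A space $K$ is a *homotopy retract* of $Y$ if there are maps $f:K\to Y$ and $g:Y\to K$ with $gf$ homotopic to the identity. We write $\simeq$ for homotopy and homotopy equivalence, $\sigma^\circ$ for the relative interior of a simplex, and $\pi$ for the projection $R^d\times R\to R^d$.

**Definition 2.2.** A *two-sheeted pair over $R^d$* consists of nonempty compact polyhedra $Z\subseteq M\subseteq R^d\times R$ such that $Z$ meets every component of $M$ and each line $\{y\}\times R$ contains at most two points of $M$.

Here a polyhedron is a finite union of simplices, and need not be convex.

**Remark 2.1.** We use elementary homotopy theory [12], piecewise linear topology [13], convex analysis [14] and semialgebraic geometry [15] without further comment. We also use the following three results.

- If a metric space is the union of open sets $U$ and $V$, then it is homotopy equivalent to the double mapping cylinder of $U\leftarrow U\cap V\to V$ [12, Proposition 4G.2].
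- (Stallings; see [9].) A finite complex of dimension at most $j$, where $j\ge1$, is homotopy equivalent to a compact polyhedron in $R^{2j}$.
- (Conner and Floyd [11, Theorem 33.1].) A map from $S^m$ to a closed smooth $m$-manifold that is zero on $H_m(\,\cdot\,;\mathbb Z/2)$ takes equal values at some pair of antipodal points.

## 3. REALIZATION

We show that the quotient $M/Z$ of a two-sheeted pair over $R^d$ occurs in $R^{d+3}$. The admissible set will consist of one arc from the origin to each point of a copy of $M$. Straight arcs would form a contractible cone. We bend them by a discontinuous amount, which tears the cone so that, up to homotopy, only $M$ and the cone over $Z$ remain.

### 3.1 A Cutting Function

Let $(M,Z)$ be a two-sheeted pair, and write the points of $M$ as $m=(y,a)$. By scaling, assume that $|a|\le1/4$ on $M$. Triangulate so that $Z$ is a subcomplex and $\pi:M\to\pi(M)$ is simplicial.

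We may assume that $Z$ contains every vertex. Indeed, as long as it does not, some edge joins $Z$ to a vertex outside $Z$. Adding this edge to $Z$ does not change the homotopy type of $M/Z$.

For $y\in\pi(M)$, let $a^-(y)\le a^+(y)$ be the least and greatest $a$ with $(y,a)\in M$. The map $\pi$ is injective on each simplex. Over each open simplex of $\pi(M)$ there are one or two open simplices of $M$, and if there are two, one lies below the other throughout. Put $\epsilon_\sigma=-1$ if $\sigma^\circ$ is the lower of two, and $\epsilon_\sigma=1$ otherwise.

**Lemma 3.1.** *There is a semialgebraic function $h:M\to R$ with the following properties.*

*(i) $\epsilon_\sigma h\ge0$ on $\sigma^\circ$, and $|h|<1/4$. If $a^-(y)<a^+(y)$, then $|h(y,a)|<\frac12\,(a^+(y)-a^-(y))$.*

*(ii) If $m_j\to m$ and $h(m_j)\to\eta$, then $\eta=\theta h(m)$ for some $\theta\in[0,1]$.*

*(iii) $h$ vanishes on $Z$, and its graph $\Gamma\subseteq M\times R$ deformation retracts onto $Z\times\{0\}$.*

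**Proof.** Fix an order of the vertices. Let $\sigma$ be a simplex not in $Z$, with barycentric coordinates $\lambda_v$. For $m\in\sigma^\circ$, list the vertices of $\sigma$ by decreasing $\lambda_v(m)$, putting the earlier vertex first in a tie. Let $Q_\omega$ be the set of points with list $\omega=(v_0,\dots,v_r)$. It is defined in $\sigma$ by
$$\lambda_{v_0}\ge\lambda_{v_1}\ge\dots\ge\lambda_{v_r}>0,$$
with certain of the weak inequalities made strict. The sets $Q_\omega$ partition $M\setminus Z$.

The support of any point of $\operatorname{cl}Q_\omega$ is an initial segment of $\omega$. Hence $R_\omega=Z\cap\operatorname{cl}Q_\omega$ is a face of the simplex $\operatorname{cl}Q_\omega$. It contains $v_0$, and $\lambda_{v_r}$ vanishes on it. A segment from a point of $Q_\omega$ to a point of its closure lies in $Q_\omega$, except possibly for its last point. Thus $Q_\omega\cup R_\omega$ is convex.

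For each $\sigma$, choose weights $w_\omega>0$ that decrease strictly as $\omega$ increases lexicographically. Set $h=0$ on $Z$ and
$$h=\epsilon_\sigma w_\omega\lambda_{v_r}=\epsilon_\sigma w_\omega\min_{v\in\sigma}\lambda_v\qquad\text{on }Q_\omega .$$

Suppose that $\sigma^\circ$ is one of two simplices with the same projection. Then $(a^+-a^-)\circ\pi$ agrees on $\sigma^\circ$ with an affine function that is nonnegative at all vertices and positive at one. It is therefore at least a positive multiple of $\min_v\lambda_v$. So (i) holds when the weights are small.

To prove (ii), we may suppose that all $m_j$ lie in one $Q_\omega\subseteq\sigma^\circ$, since the case $m_j\in Z$ is trivial. There are three possibilities.

- If $m\in Q_\omega$, then $\eta=h(m)$.
- If $m\in\sigma^\circ\setminus Q_\omega$, let $\omega'$ be its list. It is lexicographically first among the lists along which the coordinates of $m$ weakly decrease, and $\omega$ is another such list. Thus $\eta=(w_\omega/w_{\omega'})h(m)$, with $w_\omega<w_{\omega'}$.
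- If $m\notin\sigma^\circ$, then $\eta=0$.

This proves (ii). Moreover, $h\ne0$ off $Z$, so in the last two cases $\eta\ne h(m)$ unless $m\in Z$. Consequently the graph $G_\omega$ of $h$ over $Q_\omega\cup R_\omega$ is closed in $\Gamma$.

The set $G_\omega$ is convex, because $h$ is affine on $Q_\omega\cup R_\omega$. It deformation retracts onto $R_\omega\times\{0\}$ by moving each point linearly to its nearest point in that set. The sets $G_\omega$ and $Z\times\{0\}$ form a finite closed cover of $\Gamma$. They overlap only in $Z\times\{0\}$, where these deformations are stationary. The deformations therefore combine to give (iii). ■

### 3.2 The Alternatives and the Cone

Write the points of $R^{d+3}$ as $(u,z,t)\in R^{d+1}\times R\times R$, and let
$$C=\{(u,z,t):\ \|u\|\le t,\ |z|\le t\}.$$

**Theorem 3.1.** *Let $(M,Z)$ be a two-sheeted pair over $R^d$, $d\ge1$. There are a compact convex semialgebraic set $X\subseteq R^{d+3}$ and a strictly supported convex semialgebraic cone $P$, with $\operatorname{cl}P=-C$, such that $A(X)\simeq M/Z$.*

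**Proof.** Let $\iota:R^d\to S^d\subseteq R^{d+1}$ be inverse stereographic projection. Define $s:S^d\to(-1,1)$ by
$$s(\iota(y))=\tfrac12\,(a^-(y)+a^+(y))\qquad\text{if }y\in\pi(M)\text{ and }a^-(y)<a^+(y),$$
and by $s=-1/2$ elsewhere. Define $P$ by
$$-P=\operatorname{int}C\ \cup\ \{t\,(e,s(e),1):\ e\in S^d,\ t\ge0\}.\tag{3.1}$$
The sum of nonzero vectors on two different rays of the second set satisfies $\|u\|<t$ and $|z|<t$. Also $C+\operatorname{int}C\subseteq\operatorname{int}C$. Hence $P$ is convex. The vector $(0,0,-1)$ is a strict support.

Let $h$ be given by Lemma 3.1. For $m=(y,a)\in M$, put
$$\gamma(m,\eta,t)=t\,\big(\iota(y),\ a+\eta(1-t),\ 1\big),$$
and let
$$E=\{\gamma(m,\theta h(m),t):\ m\in M,\ \theta,t\in[0,1]\},\qquad X=\operatorname{conv}E .$$
Property (ii) makes $E$ compact, so $X$ is compact. By Carathéodory's theorem $X$ is semialgebraic. Its points satisfy $\|u\|\le t\le1$ and $|z|\le t/2$.

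*The admissible points.* We claim that
$$A(X)=\{\gamma(m,h(m),t):\ m\in M,\ 0\le t\le1\}.\tag{3.2}$$
The origin is admissible. A point of $X$ with $\|u\|<t$ lies in $\operatorname{int}C$ and is dominated by the origin. Every other point $x$ has $u=te$ with $t>0$ and $e\in S^d$.

The linear function $\ell=t-e\cdot u$ is nonnegative on $C$, and vanishes there only when $u=te$. So $x$ belongs to the face
$$F=X\cap\{\ell=0\}=\operatorname{conv}\,(E\cap\{\ell=0\}).$$
In particular, $e=\iota(y)$ for some $y\in\pi(M)$. If $p\in P$ and $x+p\in X$, then $\ell(p)\le0\le\ell(x+p)=\ell(p)$. Hence $x+p\in F$, and $p$ is a nonnegative multiple of $-(e,s(e),1)$.

In the coordinates $(t,z)$,
$$F=\{0\le t\le1,\ \varphi^-(t)\le z\le\varphi^+(t)\},$$
where $\varphi^+(t)=a^+t+h(y,a^+)\,t(1-t)$ and
$$\varphi^-(t)=\begin{cases}a^-t+h(y,a^-)\,t(1-t)&\text{if }a^-<a^+,\\ a^+t&\text{if }a^-=a^+.\end{cases}$$
Indeed, the signs in (i) show that this region is convex and contains $E\cap\{\ell=0\}$, and both bounding graphs lie in $E$.

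By (i), the slope of $\varphi^+$ always exceeds $s(e)$. The slope of $\varphi^-$ is always less than $s(e)$ if $a^-<a^+$, and greater than $s(e)$ if $a^-=a^+$. Now move a point of $F$ in the direction $-(1,s(e))$. The upper gap $\varphi^+(t)-z$ strictly decreases. The lower gap $z-\varphi^-(t)$ strictly decreases if $a^-<a^+$, and increases otherwise.

Thus the graph of $\varphi^+$ is admissible, and so is the graph of $\varphi^-$ when $a^-<a^+$. Every other point of $F$ has $t>0$ and remains in $F$ after a small move, so it is dominated. This proves (3.2).

*The topology.* Write $\Psi(m,t)=\gamma(m,h(m),t)$. Suppose that $\Psi(m_j,t_j)\to\Psi(m',t)$ with $t>0$. Clearly $t_j\to t$. We claim that
$$m_j\to m',\qquad\text{and}\qquad h(m_j)\to h(m')\ \text{ if }t<1.\tag{3.3}$$
Take any subsequence along which $m_j\to m=(y,a)$ and $h(m_j)$ converges. By (ii) the latter limit is $\theta h(m)$ with $\theta\in[0,1]$. Comparing coordinates gives $m'=(y,a')$ and
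$$a+\theta h(m)(1-t)=a'+h(m')(1-t).$$
Since $h\ge0$ on an upper sheet and $h\le0$ on a lower one, this forces $a=a'$. If $t<1$, it then forces $\theta h(m)=h(m')$. Compactness now gives (3.3).

Let $U=A(X)\cap\{t<1\}$ and $V=A(X)\cap\{t>0\}$. By (3.3), $\gamma$ is a homeomorphism from $\Gamma\times(0,1)$ onto $U\cap V$. Decreasing $t$ linearly to $0$ contracts $U$. This is continuous at the origin because $\|\Psi(m,t)\|\le2t$.

By (3.3) and the boundedness of $h$, both $m$ and $h(m)(1-t)$ are continuous functions on $V$. Increasing $t$ linearly to $1$ therefore deformation retracts $V$ onto a copy of $M$. Under these identifications, the inclusion $U\cap V\to V$ becomes the projection $\Gamma\to M$.

By Remark 2.1, $A(X)$ is homotopy equivalent to the mapping cone of $\Gamma\to M$. By (iii), this is homotopy equivalent to the mapping cone of $Z\subseteq M$, and hence to $M/Z$. ■

**Example 3.1.** Let $d=1$, $M=[0,r]\times\{0\}$ and $Z=\{0,1,\dots,r\}\times\{0\}$. The function $h$ jumps at the midpoint of each edge. The admissible set is a fan of arcs in $R^4$ with $r$ tears, and is homotopy equivalent to a wedge of $r$ circles.

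**Remark 3.1.** Every nonzero $x\in X$ satisfies $|z|<t$, so $-x\in(P\setminus\{0\})+\operatorname{cl}P$. The origin is therefore the only strictly admissible point. Theorem 3.1 of [1] writes each admissible point as a limit of strictly admissible points minus a vector of $\operatorname{cl}P$. In our examples, all of the topology comes from that vector.

### 3.3 Arbitrary Complexes

The second sheet allows the attaching spheres of a complex to pass over one another.

**Lemma 3.2.** *Let $k\ge2$. Every connected finite complex $K$ of dimension at most $k$ is homotopy equivalent to $M/Z$ for a two-sheeted pair over $R^{2k-2}$.*

**Proof.** The $(k-1)$-skeleton of $K$ is connected. So $K$ is homotopy equivalent to the mapping cone of a map from a finite wedge $W$ of $(k-1)$-spheres to that skeleton. (If there are no $k$-cells, $W$ is a point.) By Stallings' theorem, we may replace the skeleton by a regular neighborhood $N$ of a compact polyhedron in $R^{2k-2}$.

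Take the resulting map $\phi:W\to\operatorname{int}N$ to be piecewise linear and in general position. It is then injective except for finitely many double points. Each has two preimages, and these are interior to $(k-1)$-simplices on which $\phi$ is affine and injective.

For the $i$-th double point, choose one preimage and a small $(k-1)$-simplex $D_i\subseteq W$ around it. Choose $y_i\in R^{2k-2}$ close to the double point and outside the affine hull of $\phi(D_i)$. This is possible because $k-1<2k-2$. Let $B_i$ be the $k$-simplex with base $\phi(D_i)\times\{0\}$ and apex $(y_i,1)$. Then $\pi$ is injective on $B_i$, and for sufficiently small choices the sets $\pi(B_i)$ are disjoint. Hence
$$M=(N\times\{0\})\cup\bigcup_iB_i$$
meets each vertical line at most twice. It is connected and collapses onto $N\times\{0\}$.

Define $\phi':W\to M$ to equal $(\phi,0)$ outside the interiors of the $D_i$. On $D_i$, send the barycenter to $(y_i,1)$ and extend linearly along segments to the boundary. Each double point has lost one preimage, and the new pieces are disjoint and lie at positive height. So $\phi'$ is an embedding. It is homotopic to $(\phi,0)$ because each $B_i$ is convex. With $Z=\phi'(W)$, we obtain $M/Z\simeq K$. ■

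**Corollary 3.1.** *For $k\ge1$, every connected finite complex of dimension at most $k$ occurs in $R^n$ whenever $n\ge\max\{4,2k+1\}$.*

**Proof.** A two-sheeted pair over $R^d$ is also one over $R^{d+1}$. Apply Theorem 3.1 to Example 3.1 when $k=1$, and to Lemma 3.2 when $k\ge2$. ■

## 4. RESTRICTIONS

We now turn to arbitrary standard pairs. No semialgebraic or local regularity assumption is made.

### 4.1 Descending Paths

The first restriction comes from the dominated part of the boundary, on which a strict support has no local minima in the following strong sense.

**Lemma 4.1.** *Let $c$ be a strict support of $P$. Let $X$ be a closed convex set with nonempty interior on which $c$ is unbounded below. If $x\in\partial X\setminus A(X)$ and $\alpha<c\cdot x$, then there is a path in $\partial X\setminus A(X)$, starting at $x$, along which $c$ decreases strictly to $\alpha$.*

**Proof.** Choose a nonzero $p\in P$ with $x+p\in X$. Any point $x-rp\in X$ with $r\ge0$ is dominated. It also lies on $\partial X$, since otherwise $x$ would be interior. If these points reach level $\alpha$, we are done.

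Otherwise, let $x_0$ be the last of them. Then $c\cdot x_0>\alpha$, and $-p$ is not a direction of recession of $X$. Choose $x_1\in\operatorname{int}X$ with $c\cdot x_1\le\alpha$. For $0\le\theta\le1$, put
$$x_\theta=(1-\theta)x_0+\theta x_1,\qquad r(\theta)=\max\{r:\ x_\theta-rp\in X\}.$$
The function $r$ is finite, concave and upper semicontinuous on $[0,1]$, hence continuous. We have $r(0)=0$, and $r(\theta)>0$ for $\theta>0$ because $x_\theta$ is then interior.

Thus $q(\theta)=x_\theta-r(\theta)p$ is a path of dominated boundary points starting at $x_0$. The function $c\cdot q(\theta)$ is convex, starts above $\alpha$ and ends below $\alpha$. It therefore decreases strictly until it first equals $\alpha$. Follow the segment from $x$ to $x_0$, and then this part of $q$. ■

### 4.2 Dimension

**Theorem 4.1.** *Let $(X,P)$ be a standard pair in $R^n$, $n\ge3$, and let the finite complex $K$ be a homotopy retract of $A(X)$. Then $K$ is a homotopy retract of*

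*(i) an open subset of $R^{n-1}$, and*

*(ii) a finite CW complex of dimension at most $n-3$.*

**Proof.** Let $f:K\to A(X)$ and $g:A(X)\to K$ satisfy $gf\simeq\mathrm{id}$, and let $c$ be as in Definition 2.1.

*Reductions.* A set $X\cap\{c\cdot x\ge\alpha\}$ is compact, and its admissible set is $A(X)\cap\{c\cdot x\ge\alpha\}$. For small $\alpha$ the latter contains $f(K)$. So we may assume that $X$ is compact.

Translate $X$ to contain the origin, and let $L$ be its span. If $P\cap L=\{0\}$, then $A(X)=X$, so $K$ is contractible and there is nothing to prove. Otherwise replace $P$ by $P\cap L$, and add the unit ball of $L^\perp$ to $X$. This replaces $A(X)$ by its product with a ball. So we may assume that $X$ has interior points.

Finally, fix a nonzero $p_0\in P$ and replace $X$ by $X-R_+p_0$. The new points are dominated, and $A(X)$ is unchanged because $(P\setminus\{0\})+R_+p_0\subseteq P\setminus\{0\}$. Now Lemma 4.1 applies, and the upper level sets of $c$ in $X$ are still compact.

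*Coordinates.* Put $S=\partial X$ and $A=A(X)\subseteq S$. Let $\mu$ be the maximum of $c$ on $X$, and let $\Sigma$ be the unit sphere of $c^\perp$, which has dimension $n-2$. For $\tau<\mu$, choose $o(\tau)\in\operatorname{int}X$ continuously with $c\cdot o(\tau)=\tau$. For instance, from one interior point follow the ray in direction $-p_0$ and a segment toward a maximizer.

Radial projection from $o(\tau)$ within each level identifies $S\cap\{c\cdot x<\mu\}$ with $\Sigma\times(-\infty,\mu)$. For $\beta<\mu$, radial projection from $o(\beta)$ identifies the cap $S\cap\{c\cdot x\ge\beta\}$ with a closed hemisphere. In particular, $S$ is homeomorphic to $R^{n-1}$.

*Proof of (i).* Embed $K$ in a Euclidean space as a retract of its open $\epsilon$-neighborhood. For each $a\in A$, choose $r_a>0$ so that $\|g(x)-g(a)\|<\epsilon$ whenever $x\in A$ and $\|x-a\|<2r_a$. Let $O$ be the union of the open balls in $S$ with centers $a$ and radii $r_a$. Take a locally finite partition of unity $\{\psi_a\}$ on $O$ subordinate to these balls, and put $G=\sum_a\psi_a\,g(a)$.

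Given $x\in O$, choose $b$ with the largest radius among the indices with $\psi_b(x)>0$. All these indices, and $x$ itself, lie within $2r_b$ of $b$. Hence $G(x)$ lies within $\epsilon$ of $g(b)$, and so does $g(x)$ if $x\in A$. Composing $G$ with the retraction gives a map $g':O\to K$, and a linear homotopy shows that $g'|_A\simeq g$. Thus $g'f\simeq\mathrm{id}$, which proves (i).

*Proof of (ii).* Put $Y=f(K)$. It suffices to find a set $V$ with $Y\subseteq V\subseteq O$ that is homotopy equivalent to a finite CW complex of dimension at most $n-3$.

The maximizers of $c$ lie in $A$. By compactness, some cap $D=S\cap\{c\cdot x\ge\beta\}$ with $\beta<\mu$ lies in $O$. Choose $\alpha<\beta$ below all values of $c$ on $Y$. Give $\Sigma\times[\alpha,\beta]$ the product metric, and let
$$B=(\Sigma\times[\alpha,\beta])\setminus O,\qquad Y_0=Y\cap(\Sigma\times[\alpha,\beta]).$$

By Lemma 4.1, each $b=(\xi,\tau)\in B$ is the endpoint of the graph of a continuous map $\xi_b:[\alpha,\tau]\to\Sigma$, and this graph misses $Y_0$. Truncating the map or extending it by a constant, and applying a small rotation of $\Sigma$, gives nearby graphs ending at all points near $b$. Since $B$ is compact, we may choose all these graphs at distance greater than some fixed $\delta>0$ from $Y_0$.

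Triangulate $\Sigma$, and divide $[\alpha,\beta]$ into intervals $I_i=[\alpha_{i-1},\alpha_i]$, $1\le i\le\nu$. Do this so that every prism $\sigma\times I_i$ has diameter less than $\delta$, and so that $\Sigma\times I_1$ misses $Y_0$. Let $T_i$ be the union of the closed simplices $\sigma$ for which $\sigma\times I_i$ meets $Y_0$.

Put $U_1=\Sigma$. For $i\ge2$, let $U_i$ be the union of those components of $\Sigma\setminus T_i$ that meet $U_{i-1}$. Then $V_i=\Sigma\setminus U_i$ is a subcomplex containing $T_i$. Define
$$V=D\cup\bigcup_{i=1}^{\nu}(V_i\times I_i).$$

Clearly $Y\subseteq V$. For $b=(\xi,\tau)\in B$ and $\alpha_{i-1}\le\tau$, the connected set $\xi_b(I_i\cap[\alpha,\tau])$ misses $T_i$. By induction on $i$, it lies in $U_i$. Hence $b\notin V$, and so $V\subseteq O$.

We now build $V$ from the top. Put $W_i=D\cup\bigcup_{j\ge i}(V_j\times I_j)$. The set $W_\nu$ deformation retracts onto the disc $D$. For $i\ge2$, pushing $V_{i-1}\times I_{i-1}$ upward deformation retracts $W_{i-1}$ onto the union of $W_i$ and a copy of $V_{i-1}$, attached along $V_{i-1}\cap V_i$.

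We claim that all $(n-2)$-simplices of $V_{i-1}$ not in $V_i$ can be removed by elementary collapses that fix $V_{i-1}\cap V_i$. Let $\sigma$ be such a simplex. Its interior lies in a component of $U_i$. This component meets $U_{i-1}$, so it contains the interior of an $(n-2)$-simplex not in $V_{i-1}$. Deleting faces of codimension at least two does not disconnect a connected open subset of $\Sigma$. There is therefore a chain of $(n-2)$-simplices from $\sigma$ to a simplex not in $V_{i-1}$, in which consecutive members share an $(n-3)$-face not in $V_i$.

Choose a shortest such chain for each $\sigma$. In order of increasing chain length, collapse $\sigma$ through the first shared face of its chain. Exactly two $(n-2)$-simplices of $\Sigma$ contain that face. The other one is either absent from $V_{i-1}$ or has already been removed through a different face. The face is therefore free, and the claim follows.

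Consequently, up to homotopy, $W_{i-1}$ is obtained from $W_i$ by attaching finitely many cells of dimension at most $n-3$. Since $W_\nu$ is contractible and $W_1=V$, the proof is complete. ■

### 4.3 Exact Bounds

We need one purely topological fact, which is proved in Appendix A.

**Lemma 4.2.** *For $k\ge1$, the $k$-dimensional complex $(S^1\vee S^1)^k$ is not a homotopy retract of an open subset of $R^m$ with $m<2k$.*

**Theorem 4.2.** *Let $k\ge1$. Every connected finite complex of dimension at most $k$ occurs in $R^n$ if and only if $n\ge\max\{4,2k+1\}$.*

**Proof.** Corollary 3.1 gives sufficiency. By Theorem 4.1(ii), the circle does not occur in $R^3$, and hence does not occur in a lower dimension. By Theorem 4.1(i) and Lemma 4.2, $(S^1\vee S^1)^k$ can occur in $R^n$ only if $n-1\ge2k$. ■

**Theorem 4.3.** *Let $n\ge4$, and let $G_1,G_2,\dots$ be finitely generated abelian groups. There is a finite complex $K$ that occurs in $R^n$ and satisfies $H_j(K;\mathbb Z)\cong G_j$ for all $j\ge1$ if and only if $G_{n-3}$ is free and $G_j=0$ for $j\ge n-2$.*

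**Proof.** The homology of a homotopy retract is a direct summand of the homology of the larger space. So Theorem 4.1(ii) gives necessity.

For sufficiency, let $\mathcal K_d$ be the class of homotopy types $M/Z$ of two-sheeted pairs over $R^d$. It contains the point and increases with $d$. It is closed under finite wedges, since pairs can be translated to have disjoint projections. Suspension maps $\mathcal K_d$ into $\mathcal K_{d+1}$: use the pair
$$\big(M\times[0,1],\ (Z\times[0,1])\cup(M\times\{0,1\})\big),$$
with the new coordinate in the base.

Since $S^1\in\mathcal K_1$, we have $S^j\in\mathcal K_j$. By Lemma 3.2, a circle with a disc attached by a map of degree $q\ge2$ belongs to $\mathcal K_2$. Its $(j-1)$-fold suspension belongs to $\mathcal K_{j+1}$, and has reduced homology $\mathbb Z/q$ in degree $j$ only. A finite wedge of these spaces realizes the given groups within $\mathcal K_{n-3}$. Now apply Theorem 3.1. ■

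**Corollary 4.1.** *(a) Only contractible finite complexes occur in $R^n$ for $n\le3$.*

*(b) A finite complex occurs in $R^4$ if and only if it is homotopy equivalent to a connected finite graph.*

*(c) Every finitely presented group is the fundamental group of a complex that occurs in $R^5$.*

**Proof.** A complex that occurs is connected by [1, Theorem 3.4]. In $R^3$ it is a homotopy retract of a finite set, which proves (a). In $R^4$ it is a homotopy retract of a graph. It is then aspherical with a finitely generated free fundamental group, and so is homotopy equivalent to a finite wedge of circles. Example 3.1 gives the converse in (b). For (c), apply Corollary 3.1 to a presentation complex. ■

## 5. DISCUSSION

Under the hypotheses of [1], connectedness is the only restriction on finite homotopy types that holds in all dimensions. Every existence statement above comes from Theorem 3.1, while the restrictions hold for all standard pairs. The bounds are therefore unchanged if $X$ is required to be compact, the data to be semialgebraic, and the closure of $P$ to be pointed. In that case $A(X)$ is homeomorphic to a finite union of open simplices, but these unions already have every connected finite homotopy type.

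The examples with nontrivial homology cannot be compact. In particular, no admissible set of a standard pair is homeomorphic to a circle.

**Proposition 5.1.** *If $(X,P)$ is standard and $A(X)$ is compact, then $A(X)$ has the Čech cohomology of a point.*

**Proof.** Truncate $X$ as in Theorem 4.1 so that it is compact, and use induction on its dimension. Translate $X$ to contain the origin and work in its span. If the restricted cone is $\{0\}$, then $A(X)=X$ and we are done.

Otherwise let $\Omega$ be the set of unit vectors that are nonnegative on $P$. It contracts along great circles to a strict support. Consider the compact set of pairs $(b,x)\in\Omega\times A(X)$ such that $x$ maximizes $b$ on $X$.

Its fiber over $x$ is nonempty by separation. It is the set of unit vectors in a pointed closed convex cone, and so is contractible. Its fiber over $b$ is $A(X)\cap F_b$, where $F_b$ is the face exposed by $b$. Any point of $X$ that dominates a point of $F_b$ lies in $F_b$, so this fiber equals $A(F_b)$. It is compact, and hence acyclic by induction.

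By the Vietoris–Begle theorem [16], a continuous surjection of compact metric spaces with Čech-acyclic fibers induces an isomorphism in Čech cohomology. Applying this to both projections completes the proof. ■

Our cone depends on the complex through the boundary rays in (3.1). This dependence can be removed if the cone need not be semialgebraic. Choose one pair for each of the countably many types in $\mathcal K_{n-3}$, normalize the pairs as in Section 3.1, and translate them to have disjoint projections. Define $s$ from their union. Apart from the bound $|s|<1$, the proof of Theorem 3.1 uses $s$ only on $\iota(\pi(M))$. A single cone in $R^n$ therefore serves for all these types.

We have not characterized the individual complexes that occur in $R^n$ when $n\ge5$. In particular, we do not know whether connectedness and the two conditions of Theorem 4.1 are together sufficient.

## 6. APPENDIX A

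We prove Lemma 4.2. Bestvina, Kapovich and Kleiner [10] showed that a product of $k$ free groups of rank two cannot act properly discontinuously on a contractible manifold of dimension less than $2k$. Our manifold need not be aspherical, so we combine their use of large tripods with the Conner–Floyd theorem.

**Proof of Lemma 4.2.** Let $K=(S^1\vee S^1)^k$. Suppose that $O\subseteq R^m$ is open, with $m<2k$, and that $f:K\to O$ and $g:O\to K$ satisfy $gf\simeq\mathrm{id}$. After multiplying $O$ by a Euclidean space, we may assume that $m=2k-1$.

Let $q:T^k\to K$ be the universal covering, where $T$ is the four-valent tree with unit edges. Give $T^k$ the maximum metric. Lift a homotopy from the identity to $gf$, starting at the identity of $T^k$. Its final map $\Phi$ covers $gf$ and commutes with the deck transformations. Since $K$ is compact, there is a constant $\rho$ with
$$\operatorname{dist}(\Phi(w),w)\le\rho\qquad\text{for all }w\in T^k.$$

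The space $\tilde O=\{(x,w)\in O\times T^k:\ g(x)=q(w)\}$ covers $O$, and is therefore a smooth $(2k-1)$-manifold. Define $\tilde f:T^k\to\tilde O$ by $\tilde f(w)=(f(q(w)),\Phi(w))$. Then
$$\tilde f(w)=\tilde f(w')\quad\text{implies}\quad\operatorname{dist}(w,w')\le2\rho.\tag{A.1}$$

Choose a tripod in $T$ whose three legs have length $l>2\rho$. Divide the unit circle into three equal arcs. Map the $i$-th arc out along the $i$-th leg and back at constant speed. Antipodal points then go to different legs, at distances from the center that add up to $l$. Their images are thus at distance $l$. Extend this map to a map $\kappa:D^2\to T$ of the unit disc.

The boundary of the centrally symmetric convex body $(D^2)^k$ is a $(2k-1)$-sphere. Each of its points has a coordinate on the unit circle. Hence $\kappa^k$ sends antipodal boundary points to points at distance at least $l$. By (A.1), $\tilde f\circ\kappa^k$ identifies no such pair.

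On the other hand, the image of $(D^2)^k$ lies in a compact connected smooth submanifold with boundary of $\tilde O$, of full dimension. Regard it as lying in the double of this submanifold. The restriction of $\tilde f\circ\kappa^k$ to the boundary sphere is then a null-homotopic map to a closed $(2k-1)$-manifold. By the Conner–Floyd theorem it identifies an antipodal pair, a contradiction. ■

## REFERENCES

1. Bitran, G.R. and Magnanti, T.L., "The Structure of Admissible Points with Respect to Cone Dominance", CORE Discussion Paper 7716, 1977; *Journal of Optimization Theory and Applications*, Vol. 29, pp. 573-614, 1979. Result numbers refer to the discussion paper.
2. Arrow, K.J., Barankin, E.W., and Blackwell, D., "Admissible Points of Convex Sets", *Contributions to the Theory of Games*, Vol. II, Princeton University Press, pp. 87-91, 1953.
3. Peleg, B., "Topological Properties of the Efficient Point Set", *Proceedings of the American Mathematical Society*, Vol. 35, pp. 531-536, 1972.
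4. Naccache, P.H., "Connectedness of the Set of Nondominated Outcomes in Multicriteria Optimization", *Journal of Optimization Theory and Applications*, Vol. 25, pp. 459-467, 1978.
5. Luc, D.T., "Structure of the Efficient Point Set", *Proceedings of the American Mathematical Society*, Vol. 95, pp. 433-440, 1985.
6. Luc, D.T., "Contractibility of Efficient Point Sets in Normed Spaces", *Nonlinear Analysis*, Vol. 15, pp. 527-535, 1990.
7. Makarov, E.K. and Rachkovski, N.N., "Efficient Sets of Convex Compacta Are Arcwise Connected", *Journal of Optimization Theory and Applications*, Vol. 110, pp. 159-172, 2001.
8. Hieu, V.T., "A Connectedness Result for Convex Polynomial Multi-Objective Optimization without Boundedness", arXiv:2610.01029, 2026.
9. Dranishnikov, A.N. and Repovš, D., "Embeddings up to Homotopy Type in Euclidean Space", *Bulletin of the Australian Mathematical Society*, Vol. 47, pp. 145-148, 1993.
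10. Bestvina, M., Kapovich, M., and Kleiner, B., "Van Kampen's Embedding Obstruction for Discrete Groups", *Inventiones Mathematicae*, Vol. 150, pp. 219-235, 2002.
11. Conner, P.E. and Floyd, E.E., *Differentiable Periodic Maps*, Springer-Verlag, Berlin, 1964.
12. Hatcher, A., *Algebraic Topology*, Cambridge University Press, Cambridge, 2002.
13. Rourke, C.P. and Sanderson, B.J., *Introduction to Piecewise-Linear Topology*, Springer-Verlag, Berlin, 1972.
14. Rockafellar, R.T., *Convex Analysis*, Princeton University Press, Princeton, 1970.
15. Bochnak, J., Coste, M., and Roy, M.-F., *Real Algebraic Geometry*, Springer-Verlag, Berlin, 1998.
16. Spanier, E.H., *Algebraic Topology*, McGraw-Hill, New York, 1966.
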